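# WHAT A BOUNDED MEAN CORRECTION COSTS AND BUYS: NEAR-OPTIMAL BAYESIAN OPTIMIZATION UNDER ARBITRARY ADVICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A large language model (LLM) can guide Bayesian optimization through a bounded correction to the mean of a Gaussian process (GP). The regret theorem of CaliBO controls such a correction on a confidence event that it must assume whenever the advice is informative, and it shows no benefit from good advice. We remove the assumption and determine the benefit, for Matérn priors of smoothness $\nu>2$ in every dimension. The advisor may know the objective and act adversarially, and all evaluations enter one exact GP. After a uniform warm start, corrections of size $T^{-1/2}$ give regret $O(\sqrt T\log T)$ under every advisor. For $0<\alpha<1/2$, corrections of size $T^{-\alpha}$ give regret $O(T^{1-\alpha})$ under every advisor, and one such correction gives $O(T^\alpha\log^2T)$ under an accurate advisor. No algorithm improves this trade-off by more than a factor of order $\log^2T$: regret $K\ll\sqrt T$ under accurate advice forces regret $\Omega(T/K)$ under some other advice.

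## 1 INTRODUCTION

Bayesian optimization (BO) chooses expensive evaluations with the help of a GP surrogate. An LLM may know things about the objective that the surrogate does not. CaliBO (Anonymous, 2027) uses that knowledge by adding a calibrated correction, clipped to a budget $c_{t-1}$, to a lower confidence bound. Its main theorem bounds the regret against the candidate pools by

$$O\big(\sqrt{T\beta_T\gamma_T}\big)+2\sum_t c_{t-1},$$

where $\beta_T$ is the confidence parameter and $\gamma_T$ the maximal information gain. For uninformative advice, an accurate noise estimate and the Matérn-5/2 kernel, this becomes $\tilde O(T^{(2d+5)/(2d+10)}+T^{3/4})$.

Limiting the change in a score, however, does not by itself protect the posterior. Once an informed advisor influences the queries, their locations carry information that the GP ignores, and the Bayesian argument for its confidence intervals no longer applies. CaliBO's theorem therefore takes the confidence event as a hypothesis for informative advice. Its bound also only worsens as the budget grows. This raises a question: *what does a correction of a given size cost under the worst advisor, and what can it save under a good one?*

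We answer both parts up to logarithmic factors (Table 1). After a uniform warm start, the GP's remaining error near the minimizer is almost affine. An advisor confined to near-optimal queries can then manipulate essentially $d+1$ directions. Under small budgets this keeps the confidence intervals valid. Under large budgets we bound the regret without them.

**Table 1:** High-probability regret for the Matérn-5/2 prior. The last row is a lower bound that holds with constant probability.

| Result | Advice covered | Worst covered advisor | Accurate advisor |
|---|---|---|---|
| CaliBO, Theorem 3 with Corollary 10 | Uninformative | $\tilde O(T^{\frac{2d+5}{2d+10}}+T^{3/4})$ | No gain shown |
| Takeno & Iwazaki (2026) | None | $\tilde O(\sqrt T)$ | Not applicable |
| **Budget $T^{-1/2}$** | **Any** | $O(\sqrt T\log T)$ | $O(\sqrt T\log T)$ |
| **Budget $T^{-\alpha}$, $0<\alpha<1/2$** | **Any** | $O(T^{1-\alpha})$ | $O(T^\alpha\log^2T)$ |
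| **Every algorithm** | **Any** | $\Omega(T/K)$ | if at most $K\ll\sqrt T$ |

The paper makes three contributions.

- **Guarantees with no assumption on the advice.** For small budgets we prove the confidence event and replace $\gamma_T$ by $O(\log T)$ in CaliBO's bound. This survives refitting the GP in every round. For budgets of any size we prove a bound that needs no confidence event.
- **A polynomial gain from good advice.** A bounded correction can bring the regret polynomially below $\sqrt T$, even when the advisor's ranking is inverted.
- **A matching lower bound.** The exponents of the trade-off are optimal among all algorithms, in every dimension.

## 2 Related Work

**Regret under a GP prior.** Srinivas et al. (2010) introduced the information-gain analysis, and Scarlett (2018) obtained nearly matching bounds of order $\sqrt T$ in one dimension. Iwazaki (2025) proved $\tilde O(\sqrt T)$ regret for GP-UCB when $2\nu+d\le\nu^2$, by using quadratic growth to concentrate the queries. Takeno & Iwazaki (2026) relaxed the smoothness condition, and *Posterior-Width UCB* (2026) treats expected regret for $\nu>2$. We borrow the concentration idea. These analyses require queries that depend on the objective only through past observations, as does the study of estimated hyperparameters by Wang (2026).

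**BO with advice.** Xu et al. (2024) and Chang et al. (2025) give no-harm guarantees for objectives in the kernel's reproducing kernel Hilbert space (RKHS), which almost surely excludes a sample path. The bound of Chang et al. has order $\gamma_T\sqrt T$. Its extra factor $\sqrt{\gamma_T}$ comes from the confidence width, and cannot be removed from widths valid for all kernels and adaptive designs (Lattimore, 2023; Hu & Simchi-Levi, 2026). Chen & Tong (2026) model predictions jointly with the objective, and Yuan et al. (2026) obtain a tighter bound for a fixed, well-aligned mean shift. Our nominee correction is the acceptance test of LLINBO-Justify (Chang et al., 2025), written as a mean correction.

**Trade-offs.** Weighing performance under good advice against performance under bad advice follows Lykouris & Vassilvitskii (2018). Lattimore (2015) found a product trade-off for favoring one arm of a finite bandit. Our lower bound uses a two-point argument in the manner of Broder & Rusmevichientong (2012) and Shamir (2013), with an added step that keeps the objective distributed according to the GP prior.

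## 3 Method

### 3.1 Problem Setting

Let $\mathcal X=[0,1]^d$ and $f\sim\mathrm{GP}(0,k)$, where $k$ is a Matérn kernel with $\nu>2$ and any fixed amplitude and length scales. Evaluation $t$ returns $y_t=f(x_t)+\varepsilon_t$ with $\varepsilon_t\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\sigma_\varepsilon>0$. The usual GP formulas, applied to all $t$ evaluations, give the mean $\mu_t$ and the latent standard deviation $\sigma_t$.

The advisor may see $f$ and the whole history. We require only that $\varepsilon_t$ be independent of $f$ and everything that precedes it, jointly, including $x_t$.

The first $n_0$ evaluations form a warm start. Each round in $\mathcal I=\{n_0+1,\dots,T\}$ selects from a finite pool $\mathcal C_t$. With the gap $g=f-\min f$, the domain regret and the pool regret are

$$R_T=\sum_{t=1}^Tg(x_t),\qquad R_T^{\rm pool}=\sum_{t\in\mathcal I}\Big(f(x_t)-\min_{\mathcal C_t}f\Big)\le R_T .$$

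### 3.2 Bounded Corrections

As in the variant analyzed by CaliBO, the query is

$$x_t\in\arg\min_{x\in\mathcal C_t}\ A_t(x)+q_{t-1}(x),\qquad A_t=\mu_{t-1}-\sqrt\beta\,\sigma_{t-1},\qquad |q_{t-1}|\le c_{t-1}.\tag{1}$$

The correction, the budget and the tie-breaking are otherwise arbitrary. Two instances, each with a parameter $c>0$, are of particular interest.

**Calibrated correction.** This is CaliBO's correction, with its residual budget capped at $c$.

**Nominee correction.** The advisor supplies a candidate $z_t\in\mathcal C_t$. We set $q_{t-1}(z_t)=-c$ and $q_{t-1}=c$ elsewhere. When the advice consists of numerical predictions, we use the *signed nominee*: of the two candidates with the lowest and the highest prediction, the one with the smaller GP mean.

### 3.3 Warm Start and Candidate Pool

The warm-start points are independent and uniform on $\mathcal X$, and are drawn independently of $f$.

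Each pool $\mathcal C_t$ contains the points already evaluated and has a point within distance $t^{-1/2}$ of every $x\in\mathcal X$. The advisor may add any further candidates. For large $t$, a set of $t^p$ uniform points with $p>d/2$ gives this coverage with high probability (Anonymous, 2027, Lemma 12).

## 4 Theory

Write $L=\log T$. Lemma 7 specifies an exponent $\chi=\chi(d,\nu)>0$. Throughout,

$$L^{6/\chi}\le n_0\le\sqrt T,\qquad P=\lfloor n_0^\chi\rfloor,\qquad \beta=BL,$$

where $B$ is any constant above a threshold $B_0(d)$. In particular, a polylogarithmic warm start is allowed.

Constants $C$ depend only on $d$. Constants $M$ and the threshold $T_0$ may depend on $k,d,\sigma_\varepsilon,B$ and the failure probability $\delta$, but not on $T$, $n_0$, the budgets or the advisor. Proofs are in the appendix.

**When the posterior can be trusted.** The validity of the confidence intervals is controlled by the squared regret incurred so far, whoever chose the queries.

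**Proposition 1 (Confidence under arbitrary queries).** *Let $T\ge T_0$, and let the queries after the warm start be chosen in any way allowed by Section 3.1. With probability at least $1-\delta$, for all $n_0\le t\le T$ and $x\in\mathcal X$,*

$$|\mu_t(x)-f(x)|\le C\sqrt{L\Big(1+P^{-2}\sum_{n_0<i\le t}g(x_i)^2\Big)}\ \sigma_t(x).$$

**What advice can cost and what it can save.**

**Theorem 2 (Regret under arbitrary advice).** *For $T\ge T_0$ and every advisor, rule (1) satisfies all of the following with probability at least $1-\delta$.*

*(i) If $\sum_{t\in\mathcal I}c_{t-1}^2\le L^3$, then $|\mu_{t-1}-f|\le\sqrt\beta\,\sigma_{t-1}$ on $\mathcal X$ for every $t\in\mathcal I$, and*

$$R_T^{\rm pool}\le C\sigma_\varepsilon\sqrt{T\beta\log T}+2\sum_{t\in\mathcal I}c_{t-1},\qquad R_T\le R_T^{\rm pool}+M\sqrt T .$$

*(ii) For budgets of any size, with $\bar c=\max_{t\in\mathcal I}c_{t-1}$,*

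$$R_T\le M\Big(\sqrt T\log T+\bar c\,T\,\frac{\log T}{\log n_0}\Big).$$

*(iii) Under the nominee correction, if $\sum_{t\in\mathcal I}\min\{g(z_t),c\}^2\le L^3$, then*

$$\sum_{t\in\mathcal I}\big(f(x_t)-f(z_t)\big)\le\frac{C\sigma_\varepsilon^2\,\beta\log T}{c}.$$

Part (i) has the form of CaliBO's theorem, with the confidence event as a conclusion and $\log T$ in place of $\gamma_T$. The condition in (iii) holds if the nominees' own regret is at most $L^3/c$. It also holds if $g(z_t)\le t^{-1/2}$ in every round.

**Corollary 3 (Rates).** *For each advisor, the following hold with probability at least $1-\delta$.*

*(a) The calibrated correction with $c=T^{-1/2}$ has $R_T=O(\sqrt T\log T)$.*

*(b) Fix $\alpha\in(0,1/2)$ and take $c=T^{-\alpha}$ and $n_0=\lfloor T^\alpha\rfloor$. Both corrections have $R_T=O(T^{1-\alpha})$.*

*(c) In the setting of (b), suppose that each round's predictions are a strictly increasing or strictly decreasing function of $f$. Then the signed nominee gives $R_T^{\rm pool}=O(T^\alpha\log^2T)$. If the advisor also adds the minimizer of $f$ to the pools, then $R_T=O(T^\alpha\log^2T)$.*

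**Why no algorithm does much better.** Consider any algorithm that receives an entire predicted function at the outset and may then query anywhere. The *oracle* advisor reports $f$ itself.

**Theorem 4 (Price of a gain).** *There are $p_0,\kappa_0>0$, depending only on $k,d,\sigma_\varepsilon$, such that for every algorithm, every $T$ and every $1\le K\le\kappa_0\sqrt T$, at least one of the following holds.*

*(a) Under the oracle, $\mathbb P(R_T>K)\ge p_0$.*

*(b) Under some advisor, $\mathbb P(R_T\ge\kappa_0T/K)\ge p_0$.*

Taking $K=\kappa_0\sqrt T$ shows that Corollary 3(a) is optimal up to one logarithm. Taking $K$ of order $T^\alpha\log^2T$ shows that parts (b) and (c) are jointly optimal up to $\log^2T$. For example, a worst case of order $T^{3/4}$, the order of CaliBO's advice term, is the price of regret near $T^{1/4}$ under accurate advice.

**Refitting the surrogate.**

**Corollary 5 (Arbitrary refits).** *Suppose that in every round the surrogate's amplitude, length scales and noise variance are chosen, in any way, from a fixed compact set $\Theta$ of positive values. Then Theorem 2(i) and (iii) remain true, with all constants, including $B_0$ and $C$, also depending on $\Theta$ and the true parameters.*

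## 5 Discussion and Limitations

**What changes relative to CaliBO.** The acquisition rule has the same form, and no evaluation is withheld from the GP. We use a longer, purely uniform warm start and a confidence parameter $B\log T$. The pool retains past queries and is denser when $d\ge4$. The rates for the calibrated correction require the cap on its budget. The gain in Corollary 3(c) is proved for the nominee correction, and we do not claim it for the least-squares coefficient.

**Limitations.** CaliBO's conditional bound applies to any kernel, whereas ours requires a Matérn kernel with $\nu>2$. This includes the Matérn-5/2 kernel used in its experiments. Both analyses use the latent width and leave the deployed predictive width untreated. Our algorithm needs the horizon, and $T_0$ may be very large, so the results make no prediction for budgets of a few dozen evaluations. The logarithmic gaps remain open.

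## 6 Conclusion

For smooth Matérn priors and budgets $c=T^{-\alpha}$ with $0<\alpha\le1/2$, a bounded mean correction costs about $cT$ under the worst advisor and can reduce the regret to about $1/c$ under an accurate one. No other use of advice achieves better exponents. Neither guarantee assumes that the posterior remains calibrated.

## REFERENCES

Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

Anonymous. CaliBO: Calibrating incremental LLM advice for Bayesian optimization. Under review for ICLR, 2027.

J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

C.-Y. Chang, M. Azvar, C. Okwudire, and R. Al Kontar. LLINBO: Trustworthy LLM-in-the-loop Bayesian optimization. arXiv:2505.14756, 2025.

X. J. Chen and Y. Tong. Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315, 2026.

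N. Da Costa, M. Pförtner, L. Da Costa, and P. Hennig. Sample path regularity of Gaussian processes from the covariance kernel. arXiv preprint, 2023.

H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

M. Kanagawa, P. Hennig, D. Sejdinovic, and B. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv preprint, 2018.

T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.

*Posterior-Width UCB: Nearly tight Bayesian cumulative regret bound via sharp exploration coefficients*. arXiv:2612.11358, 2026.

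J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

H. Wang. Convergence rates of GP-UCB with estimated covariance parameters. arXiv:2612.01049, 2026.

J. Whitehouse, Z. S. Wu, and A. Ramdas. On the sublinear regret of GP-UCB. *NeurIPS*, 2023.

W. Xu, M. Adachi, C. N. Jones, and M. A. Osborne. Principled Bayesian optimization in collaboration with human experts. *NeurIPS*, 2024.

X. Yuan et al. Unleashing LLMs in Bayesian optimization: Preference-guided framework for scientific discovery. arXiv:2605.17976, 2026.

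F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 2013.

## A Theoretical Analysis

### A.1 Conventions and Cited Facts

Write $\lambda=\sigma_\varepsilon^2$ and $b=\sqrt\beta$. In Sections A.1–A.6 we take $T\ge T_0$ and restart the clock after the warm start. Thus round $t\le n:=T-n_0$ is evaluation $n_0+t$, and $\mu_0,\sigma_0$ describe the posterior after the warm start. Put

$$s_t=\sigma_{t-1}(x_t),\qquad e_t=f(x_t)-\mu_{t-1}(x_t),\qquad G_t=\sum_{i\le t}g(x_i)^2,\qquad N_t=1+G_t/P^2 .$$

The choice of $n_0$ gives $P\ge L^5$. The norm $\|v\|_{C^2}$ is the largest of the suprema of $|v|$, $|\nabla v|$ and $\|\nabla^2v\|_{\rm op}$.

The RKHS $H$ of $k$ on $\mathcal X$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Kanagawa et al., 2018). It contains the polynomials and embeds in the Hölder space $C^{\nu'}$, where we fix $\nu'\in(2,\min\{\nu,3\})$. Sample paths are almost surely $C^2$ (Da Costa et al., 2023).

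Define Hilbert norms on $H$ by

$$\|v\|_0^2=\|v\|_H^2+\lambda^{-1}\sum_{x\text{ in the warm start}}v(x)^2,\qquad \|v\|_t^2=\|v\|_0^2+\lambda^{-1}\sum_{i\le t}v(x_i)^2 .$$

The posterior covariance after round $t$ is the reproducing kernel of $\|\cdot\|_t$, and the posterior mean is a ridge estimate. Hence, for all $v\in H$,

$$\sigma_t(x)=\sup_{\|u\|_t\le1}u(x),\qquad \langle\mu_t-\mu_0,v\rangle_t=\lambda^{-1}\sum_{i\le t}\big(y_i-\mu_0(x_i)\big)v(x_i).\tag{2}$$

Let $\mathbf K_t$ be the Gram matrix of the warm-start posterior covariance at $x_1,\dots,x_t$, and let

$$I_t=\log\det(\mathbf I+\mathbf K_t/\lambda)=\sum_{i\le t}\log(1+s_i^2/\lambda).$$

We use the Hilbert-space self-normalized inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023). For predictable queries and conditionally $\mathcal N(0,\lambda)$ noise, it states that with probability at least $1-1/T$,

$$\lambda^{-1}\Big|\sum_{i\le t}\varepsilon_iv(x_i)\Big|\le\sqrt{I_t+2L}\,\|v\|_t\quad\text{for all }t\text{ and all }v\in H.\tag{3}$$

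We apply it conditionally on $f$ and the warm start, so the queries may depend on $f$.

### A.2 The Objective After the Warm Start

Quadratic growth of smooth sample paths is known (see Iwazaki, 2025, Lemma 2). We include a standard tilting argument that covers boundary minimizers and unequal length scales.

**Lemma 6 (Quadratic growth).** *Almost surely, $f$ has a unique minimizer $x^\star$, and $g(x)\ge m|x-x^\star|^2$ on $\mathcal X$ for some $m>0$.*

*Proof.* Fix a continuous $f$. The function $\phi(\ell)=\max_x\{\ell\cdot x-f(x)\}$ is convex and Lipschitz on $\mathbb R^d$. For almost every $\ell$ there are $x_\ell$ and $D>0$ such that

$$\phi(\ell+h)\le\phi(\ell)+h\cdot x_\ell+D|h|^2\quad\text{for all }h .$$

This follows from Alexandrov's theorem for small $h$ and from the Lipschitz bound for large $h$. Taking $h=(x-x_\ell)/(2D)$ in $f(x)\ge(\ell+h)\cdot x-\phi(\ell+h)$ gives

$$f(x)-\ell\cdot x\ge-\phi(\ell)+|x-x_\ell|^2/(4D).$$

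Since $-\phi(\ell)$ is the minimum of the left side, $f(x)-\ell\cdot x$ has the claimed property. By Fubini's theorem, some fixed $\ell$ works for almost every sample path. Linear functions lie in $H$, so by the Cameron–Martin theorem the tilted and untilted laws have the same null sets. □

Fix a deterministic $m\in(0,1)$ such that, with probability at least $1-\delta/2$,

$$g(x)\ge m|x-x^\star|^2\ \text{ on }\mathcal X,\qquad \|f\|_{C^2}\le1/m .\tag{4}$$

On this event $g\le M$ and $\min_{\mathcal C_t}g\le Mt^{-1/2}$.

**Lemma 7 (Flatness).** *Let $\chi=(1-2/\nu')/(3(d+2))$. With probability at least $1-1/T$, $\|v\|_{C^2}\le P^{-2}\|v\|_0$ for all $v\in H$.*

*Proof.* Divide $\mathcal X$ into $J^d$ equal cubes, where $J=\lfloor n_0^{1/(d+2)}\rfloor\ge L$. Each cube receives at least $J^2$ warm-start points in expectation. By Chernoff's bound, all receive at least $J^2/2$, except with probability $J^de^{-J^2/8}\le1/T$.

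For any $v$, each cube then contains a point $x'$ with $v(x')^2\le2\lambda\|v\|_0^2/J^2$. Since $v$ is $M\|v\|_H$-Lipschitz, $\|v\|_\infty\le M\|v\|_0/J$. Interpolation between Hölder norms gives

$$\|v\|_{C^2}\le M\|v\|_\infty^{1-2/\nu'}\|v\|_{C^{\nu'}}^{2/\nu'}\le Mn_0^{-3\chi}\|v\|_0\le P^{-2}\|v\|_0 .\qquad\square$$

In particular, $\sigma_t\le P^{-2}\le\sqrt\lambda$ everywhere. For $x^\circ\in\mathcal X$ define

$$U=\{v\in H:v(x^\circ)=0,\ \nabla v(x^\circ)=0\},\qquad \varsigma(x)=\sup_{v\in U,\ \|v\|_0\le1}v(x),\qquad w=\varsigma+1/T .$$

The subspace $U$ has codimension $d+1$. Lemma 7 and Taylor's theorem give $\varsigma(x)\le P^{-2}|x-x^\circ|^2$.

**Lemma 8 (Splitting the error).** *Given a warm start satisfying Lemma 7, the following holds with probability at least $1-1/T$. For every $x^\circ$ in the grid $\mathcal X\cap T^{-1}\mathbb Z^d$, we can write $f-\mu_0=F+W$ with*

$$\|F\|_0\le C\sqrt L,\qquad |W|\le C\sqrt L\,w\ \text{ on }\mathcal X .$$

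*Proof.* Given the warm-start data alone, $f-\mu_0$ is a centered GP with RKHS $(H,\|\cdot\|_0)$. Let $F$ be the element of $U^\perp$ with the same value and gradient at $x^\circ$. Then $\|F\|_0^2$ is chi-squared with $d+1$ degrees of freedom, and $W$ is a centered GP with RKHS $U$.

Thus $W(x)$ has standard deviation $\varsigma(x)$. By Lemma 7, $W(x)-W(x')$ has standard deviation at most $|x-x'|$, so $w$ is 1-Lipschitz. The process $W/w$ therefore has variance at most one and canonical distance at most $2T|x-x'|$.

Dudley's entropy bound gives $\mathbb E\sup|W/w|\le C\sqrt L$. Gaussian concentration for this supremum and for $\|F\|_0$, with a union bound over the $(T+1)^d$ grid points, completes the proof. □

From now on, $x^\circ$ is a grid point nearest to $x^\star$. By (4), $w(x)\le2g(x)/(mP^2)+2/T$. For every query sequence it follows that

$$\lambda^{-1}\sum_{i\le t}w(x_i)^2\le N_t .\tag{5}$$

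### A.3 Estimates Valid for Arbitrary Queries

Let $\pi_i=(1+s_i^2/\lambda)^{-1}\in[1/2,1]$ and $h_i=W(x_i)-\pi_ie_i$. Given $f$ and the warm start, $h_i$ is predictable. Apply Ville's inequality to the exponential martingale with parameter $1/(8\lambda)$, and a Gaussian tail bound to the noise. With probability at least $1-2/T$, for all $t\le n$,

$$\sum_{i\le t}h_i\varepsilon_i\le\tfrac1{16}\sum_{i\le t}h_i^2+8\lambda L,\qquad \varepsilon_t^2\le6\lambda L .\tag{6}$$

The events (3), (4), (6) and those of Lemmas 7 and 8 hold together with probability at least $1-\delta/2-5/T\ge1-\delta$. Everything through Section A.5 is deterministic on their intersection.

**Lemma 9 (Four error bounds).** *For every $0\le t\le n$:*

*(a) $\sum_{i\le t}s_i^2\le C\lambda(L+N_t)$;*

*(b) $|\mu_t-f|\le C\sqrt{LN_t}\,\sigma_t$ on $\mathcal X$;*

*(c) $\sum_{i\le t}(\mu_t(x_i)-f(x_i))^2\le C\lambda LN_t$;*

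*(d) $\sum_{i\le t}e_i^2\le C\lambda L(L+N_t)$.*

*Proof.* (a) The decomposition $H=U^\perp\oplus U$ splits $\mathbf K_t$ into positive semidefinite matrices $\mathbf K'+\mathbf K''$. The first has rank at most $d+1$ and trace at most $t\lambda$. The second has trace $\sum_i\varsigma(x_i)^2\le\lambda N_t$. Therefore

$$I_t\le\log\det(\mathbf I+\mathbf K'/\lambda)+\operatorname{tr}\mathbf K''/\lambda\le CL+N_t .$$

Since $s_i^2\le\lambda$, we have $\sum_is_i^2\le2\lambda I_t$.

(b) Put $u=\mu_t-\mu_0-F$, so that $\mu_t-f=u-W$. By (2),

$$\langle u,v\rangle_t=-\langle F,v\rangle_0+\lambda^{-1}\sum_{i\le t}\big(W(x_i)+\varepsilon_i\big)v(x_i).\tag{7}$$

Take $v=u$ and apply Cauchy–Schwarz, Lemma 8, (3) and (5). This gives $\|u\|_t\le C\sqrt{LN_t}$, and hence $|u|\le C\sqrt{LN_t}\,\sigma_t$.

It remains to bound $W$. Any $v\in U$ with $\|v\|_0\le1$ has $\|v\|_t^2\le1+N_t$ by (5), so $\varsigma\le\sqrt{2N_t}\,\sigma_t$. Testing (2) with a constant function gives $\sigma_t\ge(MT)^{-1/2}\ge1/T$. Thus $|W|\le C\sqrt{LN_t}\,\sigma_t$.

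(c) The sum is at most $2\lambda\|u\|_t^2+2\sum_iW(x_i)^2$, and both terms are at most $C\lambda LN_t$.

(d) Let $\tilde y_i=y_i-\mu_0(x_i)$. The ridge identity of Zhdanov & Kalnishkan (2013) states that

$$\sum_{i\le t}\pi_i\big(y_i-\mu_{i-1}(x_i)\big)^2=\min_{v\in H}\Big\{\lambda\|v\|_0^2+\sum_{i\le t}(\tilde y_i-v(x_i))^2\Big\}.$$

Both sides equal $\lambda\tilde y^\top(\mathbf K_t+\lambda\mathbf I)^{-1}\tilde y$. The residual on the left is $e_i+\varepsilon_i$. Choosing $v=F$ on the right and expanding the squares gives

$$\tfrac12\sum e_i^2\le\lambda\|F\|_0^2+\sum W(x_i)^2+2\sum h_i\varepsilon_i+\sum(1-\pi_i)\varepsilon_i^2 .$$

By (6), the third term is at most $\frac14\sum e_i^2+\frac14\sum W(x_i)^2+16\lambda L$, and the fourth is at most $6L\sum s_i^2$. Rearrange and use (a), (5) and Lemma 8. □

Part (b) is Proposition 1. Set $B_0=2C^2$, with $C$ from that part. Whenever $G_{t-1}\le P^2$, round $t$ then satisfies

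$$|\mu_{t-1}-f|\le b\,\sigma_{t-1}\quad\text{on }\mathcal X .\tag{8}$$

### A.4 Small Budgets and Accurate Advice

Rule (1) implies $A_t(x_t)\le\min_{\mathcal C_t}A_t+2c_{t-1}$, which is Lemma 2 of CaliBO. Under (8) we have $A_t\le f\le A_t+2b\sigma_{t-1}$. Consequently, in any round where (8) holds,

$$f(x_t)-\min_{\mathcal C_t}f\le2bs_t+2c_{t-1}.\tag{9}$$

**Lemma 10 (Confidence sustains itself).** *Let $t'\le n$ and let $a_t\ge0$ satisfy $\sum_{t\le t'}a_t^2\le L^3$. Suppose that*

$$g(x_t)\le2a_t+2bs_t+Mt^{-1/2}$$

*in every round $t\le t'$ where (8) holds. Then (8) holds in all rounds up to $t'$, $G_{t'}\le13L^3$, and $\sum_{t\le t'}s_t^2\le C\lambda L$.*

*Proof.* We use induction from $G_0=0$. If $G_{t-1}\le13L^3\le P^2$, then (8) holds through round $t$. Lemma 9(a) at time $t-1$, together with $s_t^2\le\lambda$, gives $\sum_{i\le t}s_i^2\le C\lambda L$. Hence

$$G_t\le12\sum_{i\le t}a_i^2+12\beta\sum_{i\le t}s_i^2+ML\le12L^3+ML^2\le13L^3 .\qquad\square$$

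*Proof of Theorem 2(i).* By (9), Lemma 10 applies with $a_t=c_{t-1}$. Sum (9) and use $\sum_ts_t\le\sqrt{C\lambda TL}$. The warm start and the pool minima add at most $Mn_0+M\sqrt T\le M\sqrt T$ to the domain regret. □

*Proof of Theorem 2(iii).* If $x_t\ne z_t$, then $A_t(x_t)+2c\le A_t(z_t)$. Under (8), whether or not the nominee is chosen,

$$f(x_t)-f(z_t)\le2(bs_t-c)_+\le\frac{\beta s_t^2}{2c}.\tag{10}$$

By (9) and the first inequality of (10), Lemma 10 applies with $a_t=\min\{g(z_t),c\}$. Summing (10) finishes the proof. □

### A.5 Large Budgets

With a large budget, $G_t$ can exceed $P^2$, and we can no longer establish (8). We instead use Lemma 9(c), which shows that the posterior mean remains accurate on average over an earlier block of good queries.

*Proof of Theorem 2(ii).* Write $c=\bar c$. If $c>1$, the claim follows from $g\le M$. If $c^2n\le L^3$, it follows from part (i). Otherwise define

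$$t_j=\lfloor L^3/c^2\rfloor P^{j-1},\qquad j\ge1,$$

so that $t_1<n$ and $t_j\ge L^3/(2c^2)$. We show by induction that, whenever $t_j<n$,

$$\sum_{t\le t_j}g(x_t)\le3jc\,t_j,\qquad G_{t_j}\le L^3c^2t_j .\tag{11}$$

*Step 1 (the first block).* Lemma 10 applies up to $t_1$ with $a_t=c$. It gives $G_{t_1}\le13L^3\le L^3c^2t_1$. With (9), it also gives

$$\sum_{t\le t_1}g(x_t)\le2ct_1+ML\sqrt{t_1}\le3ct_1 .$$

*Step 2 (a one-round bound without confidence).* Assume (11). Let $t'=\min\{t_{j+1},n\}$ and $t_j<t\le t'$. The pool contains $x_1,\dots,x_{t_j}$. By Lemma 9(c) and Cauchy–Schwarz,

$$\min_{\mathcal C_t}A_t\le\frac1{t_j}\sum_{i\le t_j}\mu_{t-1}(x_i)\le\min f+3jc+\sqrt{C\lambda LN_{t'}/t_j}.$$

Since $f(x_t)=A_t(x_t)+bs_t+e_t$, we obtain

$$g(x_t)\le(3j+2)c+\zeta_t,\qquad \zeta_t:=|e_t|+bs_t+\sqrt{C\lambda LN_{t'}/t_j}.\tag{12}$$

*Step 3 (absorbing the errors).* Let $Z=\sum_{t_j<t\le t'}\zeta_t^2$. Use Lemma 9(a) and (d), together with $1\le t'/t_j\le P$ and $P\ge L^5$:

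$$Z\le ML^2\frac{t'}{t_j}+\frac{ML\,G_{t'}}{P}\le\frac{Mc^2t'}{L}+\frac{MG_{t'}}{L^4}.\tag{13}$$

Because $t_j<T$, we have $j\le1+L/\log P\le L$. Squaring and summing (12) gives $G_{t'}\le G_{t_j}+ML^2c^2t'+2Z$. Substitute (13) and move its last term to the left side:

$$G_{t'}\le2G_{t_j}+ML^2c^2t'\le3L^3c^2t' .\tag{14}$$

Now (13) gives $Z\le Mc^2t'/L\le c^2t'$, so $\sum_t\zeta_t\le\sqrt{t'Z}\le ct'$. Adding (12) to the first bound of (11) yields

$$\sum_{t\le t'}g(x_t)\le3(j+1)c\,t' .\tag{15}$$

If $t_{j+1}<n$, then $t'=Pt_j$, and the middle expression of (14) is at most $(2L^3/P+ML^2)c^2t'\le L^3c^2t'$. This proves (11) for $j+1$.

*Step 4 (the last block).* When $t'=n$, (15) bounds the regret after the warm start by $3(2+L/\log P)cT$. Finally, $\log P\ge\frac\chi2\log n_0$, and the warm start costs at most $M\sqrt T$. □

*Proof of Corollary 3.* Parts (a) and (b) follow from Theorem 2(i) and (ii), respectively.

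For (c), the two extreme predictions identify a minimizer and a maximizer of $f$ on the pool. By (4), $\max g\ge m/4$. The pool has covering radius at most $n_0^{-1/2}$, so these two values of $f$ differ by at least $m/8$.

Under (8), $|\mu_{t-1}-f|\le bP^{-2}<m/16$. The signed nominee is then a pool minimizer, and $g(z_t)\le Mt^{-1/2}$. By (10), Lemma 10 applies with $a_t=0$, and summing (10) gives $R_T^{\rm pool}\le C\lambda\beta L/c$. If the pools contain $x^\star$, then $R_T\le Mn_0+R_T^{\rm pool}$. □

### A.6 Refitted Hyperparameters

*Proof of Corollary 5.* Mark quantities computed with parameters $\vartheta\in\Theta$ by a superscript. Let $C_\Theta$ denote constants depending only on $d$, $\Theta$ and the true parameters. For fixed $\nu$, the Matérn spectral densities are uniformly comparable over a compact parameter set. Hence $\|\cdot\|_t^\vartheta$ is within a factor $C_\Theta$ of $\|\cdot\|_t$, and $\sigma_t^\vartheta$ is within a factor $C_\Theta$ of $\sigma_t$.

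Given the warm-start locations, $f-\mu_0^\vartheta$ is a centered Gaussian process that is linear in $f$ and the noise. The variance of a linear functional of it is at most $C_\Theta$ times its variance under the model $\vartheta$. The latter is a posterior variance, so by norm equivalence it is at most $C_\Theta$ times the variance of the same functional of $f-\mu_0$. The proof of Lemma 8 uses only upper bounds on such variances. It therefore applies to $f-\mu_0^\vartheta$, with the same $w$ and with constant $C_\Theta$.

On (4), the warm-start observations are bounded by $T$ except with probability $1/T$. The explicit formula for $\mu_0^\vartheta$ then shows that it is Lipschitz in $\vartheta$ in the supremum norm, with a constant polynomial in $T$. A union bound over a net of polynomial size gives Lemma 8 for all $\vartheta$ simultaneously, with the net error of at most $1/T$ absorbed into $W$.

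Identity (7) holds in the inner product of $\vartheta$, and (3) still bounds its noise term. Thus Lemma 9(b) holds for all $\vartheta$ at once, with constant $C_\Theta$. Lemma 9(a) transfers by comparability of the widths. Section A.4 uses only these two parts of Lemma 9. □

### A.7 The Lower Bound

*Proof of Theorem 4.* Write $x^{(1)}$ for the first coordinate, and $x_u$ for the minimizer of a function $u$ when it is unique.

*Step 1 (a set of regular objectives).* Let $\mathcal U$ consist of the $C^2$ functions $u$ such that

$$x_u^{(1)}\in[\tfrac14,\tfrac34],\qquad u(x)-\min u\ge m|x-x_u|^2,\qquad \|u\|_{C^2}\le1/m .$$

The function $(x^{(1)}-\frac12)^2$ lies in $H$, so each of its uniform neighborhoods has positive prior probability. In a small enough neighborhood the first condition holds. By Lemma 6, we can therefore fix $m\in(0,1)$ and $p_0>0$ such that $\mathcal U$ has prior probability at least $4p_0$.

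*Step 2 (a misleading advisor).* Let $\tau=\eta/\sqrt K$, where $\eta\in(0,1/4]$ is a small constant. The advisor forms $v=f-\tau x^{(1)}$ and reports $u=v+\tau x_v^{(1)}$. Then $x_u=x_v$ and

$$f(x)=u(x)+\tau\big(x^{(1)}-x_u^{(1)}\big).\tag{16}$$

We claim that the law of $u$ is close to the prior. By the Cameron–Martin theorem and Pinsker's inequality, the law of $v$ is within $\tau\|x^{(1)}\|_H/2$ of the prior in total variation.

A prior draw can be written as $\xi\mathbf 1/\|\mathbf 1\|_H+v^\perp$, with $\xi$ standard normal and independent of $v^\perp$. Its minimizer depends only on $v^\perp$. Given $v^\perp$, the map $v\mapsto v+\tau x_v^{(1)}$ therefore just shifts $\xi$ by a fixed amount of at most $\tau\|\mathbf 1\|_H$.

It follows that the law of $u$ is within $\tau(\|x^{(1)}\|_H+\|\mathbf 1\|_H)/2$ of the prior. For small $\eta$ this is at most $p_0$.

*Step 3 (low regret cannot detect the tilt).* Fix a report $u\in\mathcal U$. Let $\mathbb P_u$ be the law of the run when the objective is $u$, and $\mathbb Q_u$ its law when the objective is (16). Define

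$$E_u=\Big\{\sum_{t\le T}\big(u(x_t)-\min u\big)\le K\Big\}.$$

Stop the run just before evaluating the first query that would take this sum above $K$. The stopped run determines $E_u$, and its evaluated queries satisfy $\sum_t|x_t-x_u|^2\le K/m$. By the chain rule, the relative entropy between the two stopped laws is at most

$$\frac{\tau^2K}{2m\lambda}=\frac{\eta^2}{2m\lambda}.$$

For small $\eta$, Pinsker's inequality gives $\mathbb Q_u(E_u)\ge\mathbb P_u(E_u)-p_0$.

Suppose that alternative (a) fails. Under the oracle, the event $\{u\in\mathcal U\}\cap E_u$ then has probability at least $3p_0$. Changing the law of the report costs at most $p_0$, and replacing $\mathbb P_u$ by $\mathbb Q_u$ costs at most another $p_0$. Under the misleading advisor, the event therefore has probability at least $p_0$.

*Step 4 (regret on that event).* The first partial derivative of $u$ vanishes at $x_u$. Decreasing the first coordinate of $x_u$ by $m\tau\le1/4$ stays in $\mathcal X$. By (16) and Taylor's theorem, $\min f\le\min u-m\tau^2/2$.

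On $E_u$, Cauchy–Schwarz gives $\sum_t|x_t-x_u|\le\sqrt{TK/m}$. Also $f(x_t)\ge\min u-\tau|x_t-x_u|$. Hence

$$R_T\ge\frac{m\tau^2T}{2}-\tau\sqrt{TK/m}=\frac{m\eta^2T}{2K}-\eta\sqrt{T/m}.$$

If $K\le m^{3/2}\eta\sqrt T/4$, the right side is at least $m\eta^2T/(4K)$. Alternative (b) follows with $\kappa_0=\min\{m^{3/2}\eta,\ m\eta^2\}/4$. □
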